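# Convergence to the Truth in Memoryless, Relevance-Preserving Belief Change

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when repeated revision by true sentences leads an agent to the truth. The operators considered depend only on the current belief set and the input, over a countably infinite propositional alphabet. They satisfy the first seven AGM postulates and retain every belief that shares no atom with the input. Such an operator is *reliable* if it converges to the truth whenever all inputs are true and every true literal recurs.

We prove that, on complete belief sets, a reliable operator must obey a hierarchy of atoms. On each class of worlds that differ in finitely many atoms, the hierarchy is a decision tree. Each node holds either one atom or two atoms whose order depends on whether their values agree. Every such tree occurs. Hence a reliable operator has to choose between conflicting beliefs, and the operators of Dalal, Satoh, Borgida and Weber are unreliable.

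We also determine which consistency-based operators are reliable, when the selection of extensions depends only on the underlying sets of equivalences. Lastly, we consider distance-based operators that satisfy a splitting postulate and the iteration law of Delgrande and Schaub. Among these, the reliable operators are exactly the choice revisions induced by an enumeration of the atoms.

## 1 Introduction

We investigate whether an agent that changes its beliefs economically, and keeps no record of its past, can be counted on to reach the truth. The question arises in the consistency-based framework of Delgrande and Schaub (2000). There a revision may have several extensions. *Choice* revision adopts one of them, while *skeptical* revision keeps what they have in common. Delgrande and Schaub defend choice on the ground that later inputs can be expected to repair a bad guess. They suggest that it may approach the actual world as well as skeptical revision does, although they recommend the latter where safety matters. They do not formalise or prove this suggestion.

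We show that, as regards convergence, choice is *necessary*. Skeptical revision can cycle forever on three atoms, even though every input is true and every atom is observed again and again. Nor does an arbitrary way of choosing help. Our main results are the following, for a countably infinite alphabet.

First, we classify convergent behaviour on complete belief sets (Theorem 1). We assume the basic AGM postulates, preservation of beliefs unrelated to the input, and one weak consequence of the seventh postulate. No distance, ordering or symmetry is assumed. Convergence nonetheless forces a *priority tree* of atoms, and each such tree is realised by a convergent AGM operator. For a class that includes all distance-based operators meeting these assumptions, the condition is necessary and sufficient for convergence from complete belief sets.

Second, we settle the original question for selection functions that depend only on the available sets of equivalences (Theorem 2). We also treat the more generous setting in which every true sentence is eventually supplied. Skeptical revision fails there too.

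Third, we obtain a uniqueness theorem (Theorem 3). Take a distance-based operator that treats disjoint alphabets separately and obeys Delgrande and Schaub's law of iteration. It is reliable if and only if it is their choice revision, with equivalences adopted greedily along a fixed enumeration of the atoms. Thus semantic requirements alone lead to an operator that was introduced for reasons of efficiency.

We then consider finite knowledge bases and the rate of convergence, and close with update, finite alphabets and weaker data.

## 2 Background

The AGM postulates $(K\dotplus1)$–$(K\dotplus8)$ (Alchourrón, Gärdenfors and Makinson 1985) constrain a single revision. The first six are called basic, and are restated in the next section. The remaining two are:

- $(K\dotplus7)$ $\;K\dotplus(\alpha\wedge\beta)\subseteq(K\dotplus\alpha)+\beta$.
- $(K\dotplus8)$ If $\neg\beta\notin K\dotplus\alpha$, then $(K\dotplus\alpha)+\beta\subseteq K\dotplus(\alpha\wedge\beta)$.

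Here $+$ is expansion. Specific operators that minimise the set of atoms changed, in one sense or another, are due to Borgida (1985), Weber (1986), Dalal (1988) and Satoh (1988). Skeptical consistency-based revision coincides with Satoh's operator on consistent arguments. Lehmann, Magidor and Schlechta (2001) study revision based on an abstract distance. All these operators can be iterated without memory.

Darwiche and Pearl (1997) instead revise epistemic states. Delgrande and Schaub object that the resulting postulates cause *blanketing*: a revision by $\phi\wedge\psi$ followed by one by $\neg\phi$ may erase an unrelated $\psi$. Aravanis, Peppas and Williams (2020) show that those postulates conflict with the relevance axiom of Parikh (1999). We follow Delgrande and Schaub in dispensing with epistemic states and in excluding blanketing.

Revision has been studied as a learning method by Martin and Osherson (1997), Kelly (1999), Baltag, Gierasimczuk and Smets (2019), and Baccini et al. (2025). We take the idea of testing an operator on truthful streams from this literature. There one typically asks whether a suitable initial state lets a given method solve a given problem. Schwind, Everaere and Konieczny (2026) prove convergence for a class of improvement operators, given sufficiently many correct inputs. It is also known that one revision by a true sentence may reduce truthlikeness (Niiniluoto 2011).

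Our question differs in that the initial beliefs are arbitrary, nothing but the belief set is stored, and we ask for the form of *every* operator that succeeds. We know of no earlier classification of this kind.

The structures that we arrive at have familiar relatives. Priorities on atoms appear in circumscription (Lifschitz 1985). The condition in Theorem 2(1) corresponds to the best-out ordering of Benferhat et al. (1993). Trees with one atom per node occur as conditionally lexicographic preferences (Booth et al. 2010). In those works the priorities are supplied, whereas here they are derived from convergence.

## 3 Formal Preliminaries

The alphabet $\mathcal P$ is countably infinite unless stated otherwise. Belief sets are consistent and deductively closed, and inputs are satisfiable. $\mathit{Vocab}(\alpha)$ is the set of atoms in $\alpha$.

A *world* is a truth assignment, and we identify it with the complete belief set that it determines. For worlds $x,y$ and a set of atoms $E$:

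- $x\Delta y$ is the set of atoms on which $x$ and $y$ differ;
- $x^E$ is $x$ with the atoms of $E$ reversed, and $x^p=x^{\{p\}}$;
- $x|_E$ is the set of literals over $E$ true at $x$, read as a conjunction when $E$ is finite.

A *region* is a set of the form $\{x^E\mid E\text{ finite}\}$.

**Definition 1.** An operator $\dotplus$ is *admissible* if it satisfies the following.

- **(A1)** $K\dotplus\alpha$ is a belief set containing $\alpha$, and equivalent inputs give the same result.
- **(A2)** If $K+\alpha$ is consistent, then $K\dotplus\alpha=K+\alpha$.
- **(A3)** If $\beta\in K$ shares no atom with $\alpha$, then $\beta\in K\dotplus\alpha$.
- **(A4)** If $K$ is complete and $\ell,m\in K$ are literals on different atoms, then $\neg\ell\wedge\neg m\notin K\dotplus(\neg\ell\vee\neg m)$.

It is *pointwise* if each model of $K\dotplus\alpha$ is a model of $x\dotplus\alpha$ for some model $x$ of $K$.

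(A1) and (A2) are the basic AGM postulates. Given these, (A3) says precisely that there is no blanketing, that is,
$$\psi\in(K\dotplus(\phi\wedge\psi))\dotplus\neg\phi\quad\text{whenever $\phi$ and $\psi$ share no atom.}$$
One direction is immediate. For the other, if $\neg\alpha,\beta\in K$ then $K\dotplus(\neg\alpha\wedge\beta)=K$, and if $\neg\alpha\notin K$ then (A2) applies.

(A4) follows from (A1)–(A3) and $(K\dotplus7)$, since these give $m\in K\dotplus\neg\ell\subseteq(K\dotplus(\neg\ell\vee\neg m))+\neg\ell$.

By (A3), every model of $x\dotplus\alpha$ agrees with $x$ outside $\mathit{Vocab}(\alpha)$. So there are finitely many such models, all in the region of $x$.

For distinct atoms $p,q$, call $\neg(x|_{\{p,q\}})$ their *conflict clause* at $x$. We say that $q$ *yields to* $p$ at $x$ if $x^q$ is a model of the revision of $x$ by this clause. The models of that revision are among $x^p$, $x^q$ and $x^{\{p,q\}}$. By (A4), **of any two atoms, at least one yields to the other at $x$.**

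We use the consistency-based operators in their semantic form. Let $\mathcal D(K,\alpha)$ be the family of inclusion-minimal sets $x\Delta y$ with $x\models K$ and $y\models\alpha$. It is a nonempty antichain of subsets of $\mathit{Vocab}(\alpha)$, and every such difference includes one of its members. A member $D$ lists the atoms omitted from one of Delgrande and Schaub's maximal sets $EQ$ of equivalences. The corresponding extension has the models $\{x^D\mid x\models K,\ x^D\models\alpha\}$.

**Definition 2.** A *selection function* $S$ assigns a nonempty subfamily $S(\mathcal D)$ to each nonempty finite antichain $\mathcal D$ of finite sets of atoms. Then $K\dotplus_S\alpha$ is the intersection of the extensions given by $S(\mathcal D(K,\alpha))$.

1. *Skeptical revision* selects all members.
2. *Prioritised choice revision*, for an enumeration $p_1,p_2,\dots$ of $\mathcal P$, selects the $\prec$-least member. Here $D\prec D'$ if the first atom of $D\Delta D'$ lies in $D'$.

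Selecting the members of least cardinality gives Dalal's operator. It is immediate from the definitions that every $\dotplus_S$ is admissible, and that these three instances are pointwise.

## 4 Revision and Convergence

**Definition 3 (Convergence).** A *stream for* a world $w$ is a sequence $\alpha_1,\alpha_2,\dots$ of formulas true at $w$. It is *fair* if every literal true at $w$ occurs infinitely often. It is *exhaustive* if every formula true at $w$ does.

Put $K_0=K$ and $K_t=K_{t-1}\dotplus\alpha_t$. This run *converges* if each formula true at $w$ belongs to $K_t$ for all large $t$. An operator *converges from* $K$ if the run converges for every $w$ and every fair stream for $w$. It is *reliable* if it converges from every belief set.

Table 1 gives an example in which $p$, $q$ and $r$ are all true. The choice operator uses an enumeration that begins $p,q,r$.

| Input | Skeptical revision | Prioritised choice |
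|---|---|---|
| (start) | $\neg p\wedge\neg q\wedge r$ | $\neg p\wedge\neg q\wedge r$ |
| $r\supset p$ | $\neg q\wedge(p\equiv r)$ | $\neg p\wedge\neg q\wedge\neg r$ |
| $r\supset q$ | $\neg p\wedge\neg q\wedge\neg r$ | $\neg p\wedge\neg q\wedge\neg r$ |
| $p$ | $p\wedge\neg q\wedge\neg r$ | $p\wedge\neg q\wedge\neg r$ |
| $p\supset q$ | $\neg r\wedge(p\equiv q)$ | $p\wedge q\wedge\neg r$ |
| $p\supset r$ | $\neg p\wedge\neg q\wedge\neg r$ | $p\wedge q\wedge r$ |
| $q$ | $\neg p\wedge q\wedge\neg r$ | $p\wedge q\wedge r$ |
| $q\supset r$ | $\neg p\wedge(q\equiv r)$ | $p\wedge q\wedge r$ |
| $q\supset p$ | $\neg p\wedge\neg q\wedge\neg r$ | $p\wedge q\wedge r$ |
| $r$ | $\neg p\wedge\neg q\wedge r$ | $p\wedge q\wedge r$ |

*Table 1: Nine true inputs.*

The skeptical agent ends where it began, so the inputs can be repeated forever while it always holds a false belief. Dalal's and Borgida's operators produce the same column. The trouble is that a true clause can pass an error from one atom to another. We show that the only remedy is to let errors pass in one direction only.

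**Definition 4 (Priority tree).** The nodes of a *priority tree* are finite consistent sets of literals, and its root is $\emptyset$. Each node $\tau$ has a *block* $B(\tau)$ of one or two atoms not mentioned in $\tau$. The children of $\tau$ are its extensions by an assignment to $B(\tau)$. Every atom must occur on every branch.

At each world, one atom of each block *leads*. A node with a two-atom block is a *switch*: one designated atom leads at the worlds where the two atoms have equal values, and the other leads at the remaining worlds.

Each world $w$ satisfies the nodes of exactly one branch. Listing the blocks along that branch, with the leader at $w$ first within each block, gives the *enumeration of* $w$. Let $\mathrm{depth}_w(K)\le\infty$ be the length of the longest initial segment $C$ of this enumeration with $w|_C\subseteq K$. It is the least depth of a model of $K$.

An operator *respects* the tree at $K$ if
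$$\mathrm{depth}_w(K\dotplus\alpha)\ \ge\ \mathrm{depth}_w(K)\qquad\text{for all $\alpha$ and all $w\models\alpha$.}$$
That is, depth is a measure of closeness to the truth that no true input can reduce. The following is our central result.

**Theorem 1.** *Let $\dotplus$ be admissible and let $X$ be a region.*

1. *If $\dotplus$ converges from every world of $X$, then there is a priority tree that it respects at every world of $X$.*
2. *If $\dotplus$ is pointwise, the converse holds.*

*Moreover:*

3. *Every priority tree is respected, at all belief sets, by some reliable, pointwise, admissible operator that satisfies $(K\dotplus7)$ and $(K\dotplus8)$.*

**Corollary 1.** *Suppose that an admissible operator respects a priority tree at a world $x$. Then the revision of $x$ by the conflict clause of two atoms has a single model, in which just one of them is reversed. The reversed atom is the one in the later block on the branch of $x$. If the two form a switch on that branch, it is the one that leads at $x$.*

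*Proof.* Let $q$ be the atom described, and $p$ the other. The world $w=x^q$ satisfies the clause, and $p$ precedes $q$ in the enumeration of $w$. As depth cannot decrease, every model of the revision agrees with $x$ on $p$. Only $x^q$ remains. ∎

The operators of Satoh, Dalal, Borgida and Weber retain both $x^p$ and $x^q$, so none is reliable.

The corollary also shows that the tree in Theorem 1(1) is unique. Indeed, $B(\tau)$ consists of the atoms outside $\tau$ that, at some world of $X$ satisfying $\tau$, yield to no other atom outside $\tau$. The leaders are then determined by the conflicts within the block. By part 3, switches therefore cannot be left out of the classification.

### 4.1 Properties of Convergent Operators

We now prove Theorem 1. Relative to a world $w$, the atoms of $x\Delta w$ are *wrong* at $x$, and the others are *right*.

There is a *step* $x\Rightarrow_w y$ if, for some $\alpha$ true at $w$, the world $y$ is a model of $x\dotplus\alpha$ and $w$ is not. No step starts or ends at $w$. We say that $x$ *reaches* $y$ if zero or more steps lead from $x$ to $y$. Two kinds of step are used repeatedly.

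- **(S1)** Any finite set of wrong atoms can be corrected, provided that some atom remains wrong.
- **(S2)** Suppose that at $x$ the atom $p$ is wrong, $q$ is right, and $q$ yields to $p$. If another atom is wrong as well, or if $p$ does not yield to $q$, then $x\Rightarrow_w x^q$.

For (S1), revise by the conjunction of the corresponding true literals. For (S2), revise by the conflict clause, which is true at $w$. The world $w$ could be a model of the result only by being $x^p$, and either proviso excludes this.

A *bad walk* is an infinite sequence of steps, for a fixed $w$, in which every atom is right infinitely often and some atom is wrong infinitely often. It is *very bad* if, in addition, each finite set of atoms is simultaneously right infinitely often.

**Lemma 1.** *If a bad walk starts at $x$, then $\dotplus$ does not converge from $x$. If the walk is very bad, the failure occurs on an exhaustive stream.*

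*Proof.* Suppose that $\alpha$ witnesses a step $z\Rightarrow_w y$. The models of $z\dotplus\alpha$ are finite in number and exclude $w$. So some formula is true at $y$ and $w$ but false at the other models. By (A2), revising by $\alpha$ and then by this formula takes $z$ to $y$.

Enumerate the formulas true at $w$ as $\beta_1,\beta_2,\dots$. On arriving at the $t$-th world of the walk, also supply those of $\beta_1,\dots,\beta_t$ that hold there. These inputs change nothing. The resulting stream is fair, and it is exhaustive if the walk is very bad. Some false literal is believed infinitely often. ∎

For Lemmas 2–4 and the proof of part 1, **we assume only that no bad walk starts in $X$.**

Call $k\in V$ *firm in $V$ at $x$* if it yields at $x$ to no other atom of $V$. At most one atom can be firm in $V$ at $x$. The next lemma rests on the observation that convergence uses up this whole supply.

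**Lemma 2.** *Let $w\in X$, and let $V$ be a finite set of at least three atoms.*

*(a) Exactly one $k\in V$ is firm in $V$ at $w^{V\setminus\{k\}}$. We denote it by $\kappa(w,V)$. Also, at each world of $X$ exactly one atom is firm in $V$.*

*(b) Let $k=\kappa(w,V)$ and $E,E'\subseteq V$, where $k\notin E$, $k\in E'$ and $|E'|\ge2$. Then $w^E$ does not reach $w^{E'}$ by steps for $w$.*

*Proof.* Write $E$ for the world $w^E$. By (S1), $V$ reaches each $V\setminus\{k\}$. If each of these also reached $V$, there would be a closed walk through all of them, and repeating it would give a bad walk. So some $V\setminus\{k\}$ does not reach $V$. By (S2), this $k$ is firm in $V$ at $w^{V\setminus\{k\}}$.

The same argument applies to each member of $F=\{w^E\mid E\subseteq V\}$ in the role of $w$. The map
$$(v,k)\mapsto(v^{V\setminus\{k\}},k)$$
is a permutation of $F\times V$. Call a pair $(x,k)$ firm if $k$ is firm in $V$ at $x$. Each $v\in F$ has at least one $k$ for which the image of $(v,k)$ is firm, while each $x\in F$ belongs to at most one firm pair. So there are exactly $|F|$ firm pairs, and both bounds are attained everywhere. This proves (a). It also shows that
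$$V\setminus\{\kappa(w,V)\}\text{ does not reach }V,\qquad V\setminus\{j\}\Rightarrow_w V\ \text{ for all other }j\in V.\tag{1}$$

Now let $k=\kappa(w,V)$. By (1) and (S1), no subset of $V\setminus\{k\}$ reaches $V$. For (b), it therefore suffices to show that every $E'\subseteq V$ with $k\in E'$ and $|E'|\ge2$ does reach $V$.

Take a maximal counterexample $E'$, choose $j\in V\setminus E'$, and put $U=E'\cup\{j\}$. Then $U$ reaches $V$, so there is no step from $E'$ to $U$. Applying (1) to $U$ gives $j=\kappa(w,U)$, and hence $U\setminus\{k\}\Rightarrow_w U$. Thus $U\setminus\{k\}$ reaches $V$, a contradiction. ∎

**Lemma 3.** *Let $V$ be finite with $|V|\ge4$, and let $F=\{x_0^E\mid E\subseteq V\}$ for some $x_0\in X$. Write $\kappa(w)$ for $\kappa(w,V)$, and let $B=\{\kappa(w)\mid w\in F\}$.*

*(a) If $x,w\in F$ agree on $\kappa(w)$ and $|x\Delta w|\ge2$, then $\kappa(w)$ yields at $x$ to no atom of $x\Delta w$.*

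*(b) $|B|\le2$. If $|B|=2$, then $\kappa$ takes one value where the two atoms of $B$ are equal and the other value where they differ.*

*(c) At each $x\in F$, no atom of $B$ yields to an atom of $V\setminus B$. If $B=\{k,l\}$ has two atoms and $\kappa(x)=l$, then $k$ does not yield to $l$ at $x$.*

*Proof.* (a) Otherwise (S2) gives $x\Rightarrow_w x^{\kappa(w)}$, contrary to Lemma 2(b).

(b) Let $\kappa(w)=k$ and $\kappa(v)=l\neq k$. Suppose that $w$ and $v$ differ on both $k$ and $l$. Choose $x\in F$ that agrees with $w$ on $k$ and with $v$ on $l$, and whose restriction to $V\setminus\{k,l\}$ differs from those of both $w$ and $v$. This is possible because there are at least four such restrictions. By (a), neither of $k,l$ yields to the other at $x$, which is impossible.

It follows that $\kappa(v^V)=\kappa(v)$ for every $v\in F$. So $w$ and $v$ cannot agree on both $k$ and $l$ either, for then $w$ and $v^V$ would differ on both. Hence
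$$w(k)+w(l)\ \not\equiv\ v(k)+v(l)\pmod 2.$$

Let $r=|B|$. Each set $\kappa^{-1}(k)$ with $k\in B$ thus satisfies $r-1$ independent parity equations, and so has at most $2^{1-r}|F|$ members. These sets cover $F$, so $r2^{1-r}\ge1$ and $r\le2$. For $r=2$ the two sets are the two parity classes.

(c) Let $k\in B$ and $j\in V\setminus B$, and choose $h\in V\setminus(B\cup\{j\})$. Obtain $w$ from $x$ by reversing $j$ and $h$, and also the other atom of $B$ if that is needed to make $\kappa(w)=k$. Now apply (a). For the last claim, apply (a) to $w=x^{\{l,h\}}$ with $h\in V\setminus B$. ∎

**Lemma 4.** *For each finite consistent set of literals $\tau$ there is a block $B(\tau)$, with leaders as in Definition 4, such that at every $x\in X$ satisfying $\tau$:*

*(a) no atom of $B(\tau)$ yields to an atom that is outside both $\tau$ and $B(\tau)$;*

*(b) if $B(\tau)$ has two atoms, the one that does not lead at $x$ does not yield to the one that does.*

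*Proof.* Fix $x_0\in X$ satisfying $\tau$, and let $q_1,q_2,\dots$ be the atoms outside $\tau$. For $m\ge4$, let $F_m$, $\kappa_m$ and $B_m$ be as in Lemma 3 for $V_m=\{q_1,\dots,q_m\}$.

Suppose that $m\ge5$ and $q_m\notin B_m$. Let $w\in F_{m-1}$ and $k=\kappa_m(w)$. By Lemma 3(a), $k$ is firm in $V_{m-1}$ at $w^{V_{m-1}\setminus\{k\}}$. So $\kappa_m$ extends $\kappa_{m-1}$. Since $\kappa_m$ depends only on the atoms of $B_m\subseteq V_{m-1}$, we get $B_m=B_{m-1}$, with the same rule for the value of $\kappa$.

Consequently, if $q_m\in B_m$ for only finitely many $m$, the block and its rule are eventually constant. Take this block as $B(\tau)$, with the value of $\kappa$ as leader. Lemma 3(c) gives the result, since the sets $F_m$ exhaust the worlds of $X$ that satisfy $\tau$.

Otherwise, as $|B_m|\le2$, there is $j\in\{q_1,q_2\}$ such that $q_m\in B_m$ and $j\notin B_m$ for infinitely many $m$. Let $w$ be $x_0$ with all the $q_i$ reversed, and put $y_m=x_0^{V_{m-1}}\in F_m$. By (S1), $y_m\Rightarrow_w y_{m+1}$. For each of the infinitely many $m$ just described, $j$ yields to $q_m$ at $y_m$, by Lemma 3(c). So (S2) and (S1) permit the detour
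$$y_m\Rightarrow_w y_m^{\,j}\Rightarrow_w y_m.$$
These steps form a bad walk, a contradiction. ∎

*Proof of Theorem 1(1).* Build a tree from the root $\emptyset$, using the blocks of Lemma 4.

*Every atom occurs on every branch.* Suppose that the branch $\tau_0,\tau_1,\dots$ omits $j$. Let $w$ satisfy all its nodes, and choose $k_t\in B(\tau_t)$.

Consider a world of $X$ that satisfies $\tau_t$ and at which $k_t$ is wrong. Such a world exists for $t=0$. By Lemma 4(a) and (S2), any atom outside $\tau_t$ and $B(\tau_t)$ can be made wrong without changing anything else. Make $j$ and $k_{t+1}$ wrong. Then use (S1) to correct $B(\tau_t)$ and the first $t$ atoms of some fixed enumeration of $\mathcal P$, except for $k_{t+1}$. The new world satisfies $\tau_{t+1}$, and $k_{t+1}$ is wrong there. Continuing in this way gives a bad walk. So the tree is a priority tree.

*For $v\in X$ and finite $V$ with $|V|\ge3$, $\kappa(v,V)$ is the first atom of $V$ in the enumeration of $v$.* Let $k$ be that atom, and let $\tau$ be the node on the branch of $v$ with $k\in B(\tau)$. No atom of $V$ occurs in $\tau$, so $x=v^{V\setminus\{k\}}$ satisfies $\tau$. By Lemma 4(a), $k$ yields at $x$ to no atom of $V\setminus B(\tau)$. If $V$ contains a second atom $l$ of the block, then $k$ leads at $v$, so $l$ leads at $x$. By Lemma 4(b), $k$ does not yield to $l$ either. Thus $k$ is firm in $V$ at $x$.

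*The tree is respected.* Suppose that $x\in X$, $w\models\alpha$, and some model $y$ of $x\dotplus\alpha$ has $\mathrm{depth}_w(y)<\mathrm{depth}_w(x)$. Let $k$ be the first atom in the enumeration of $w$ that is wrong at $y$. At $x$, this atom and all earlier ones are right.

Let $N$ be the union of the blocks on the branch of $w$, up to and including that of $k$. Choose $h\notin N\cup\mathit{Vocab}(\alpha)$. Let $v$ agree with $w$ on $N\cup\mathit{Vocab}(\alpha)$, differ from $x$ on $h$, and agree with $x$ elsewhere. Then $v\in X$ and $v\models\alpha$, and the enumerations of $v$ and $w$ both begin with $N$, in the same order.

By (A3), every model of $x\dotplus\alpha$ differs from $v$ on $h$. Hence $x\Rightarrow_v y$. Let $V$ be $(x\Delta v)\cup(y\Delta v)$, enlarged by an atom outside $N$ if necessary so that $|V|\ge3$. The first atom of $V$ in the enumeration of $v$ is $k$, so $k=\kappa(v,V)$. But $k\notin x\Delta v$, while $k,h\in y\Delta v$. This contradicts Lemma 2(b). ∎

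*Proof of Theorem 1(2).* In a run of a pointwise operator from a world of $X$, all models of all the belief sets lie in $X$. The tree is respected at each of these belief sets, since their depth is the least depth of a model. So on a stream for $w$, depth never decreases. If it is at least $n$, the next occurrence of the true literal of the $(n+1)$-st atom makes it at least $n+1$. On a fair stream it therefore tends to infinity. ∎

*Proof of Theorem 1(3).* For each world $x$ we define an order $<_x$. Given distinct worlds $y,z$, let $\tau$ be the last node that both satisfy. Compare $(x\Delta y)\cap B(\tau)$ with $(x\Delta z)\cap B(\tau)$ in the order
$$\emptyset<\{l\}<\{k\}<\{k,l\},$$
where $l$ leads at $x$ and $k$ is the other atom of the block, if there is one.

This is a lexicographic order on branches. It is linear, and each satisfiable formula has a least model, found by descending the tree greedily. The displayed order extends inclusion, so the least model of $\alpha$ agrees with $x$ outside $\mathit{Vocab}(\alpha)$.

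Fix a model $x_K$ of each $K$. Let $K\dotplus\alpha$ be $K+\alpha$ if this is consistent, and otherwise the $<_{x_K}$-least model of $\alpha$. This operator is pointwise and satisfies (A1)–(A3). It minimises a total preorder, namely the one that puts the models of $K$ lowest and orders the other worlds by $<_{x_K}$. So it satisfies $(K\dotplus7)$ and $(K\dotplus8)$, and hence (A4).

Expansion cannot reduce depth. In the other case, let $x=x_K$, let $y$ be the least model of $\alpha$, and let $w\ne y$ be another model. It suffices to show that $\mathrm{depth}_w(y)\ge\mathrm{depth}_w(x)$.

Let $\tau$ be the last node common to $y$ and $w$. Then $\mathrm{depth}_w(y)\ge|\tau|$, so we may assume that $\mathrm{depth}_w(x)>|\tau|$. Since $y<_x w$, the world $x$ does not agree with $w$ on all of $B(\tau)$. So $\tau$ is a switch $\{k,l\}$, and $x$ agrees with $w$ on the atom $k$ that leads at $w$, but not on $l$. Then $l$ leads at $x$, and $y<_x w$ forces $y$ to agree with $x$ on the block. Both depths equal $|\tau|+1$.

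Thus the tree is respected at all belief sets, and reliability follows as in part 2. ∎

### 4.2 Selection Functions

We return to the consistency-based operators, now with arbitrary initial belief sets. Say that $S$ *shields* a finite set of atoms $C$ if, whenever some member of $\mathcal D$ is disjoint from $C$, all members of $S(\mathcal D)$ are.

**Theorem 2.** *Let $S$ be a selection function as in Definition 2.*

1. *$\dotplus_S$ is reliable iff $S$ shields all finite initial segments of some enumeration of $\mathcal P$.*
2. *All runs of $\dotplus_S$ on exhaustive streams converge iff every finite set of atoms is contained in a finite set that $S$ shields.*

*Proof.* Suppose that $C$ is shielded, $w|_C\subseteq K$, and $w\models\alpha$. For any $x\models K$, the set $x\Delta w$ is disjoint from $C$ and includes a member of $\mathcal D(K,\alpha)$. So all selected members are disjoint from $C$, and $w|_C\subseteq K\dotplus_S\alpha$. Sufficiency in part 1 follows by induction along the enumeration. In part 2 it follows because the conjunction $w|_C$ occurs in the stream.

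For necessity, note that yielding does not depend on the world: $q$ yields to $p$ iff $\{q\}\in S(\{\{p\},\{q\}\})$. Note also that the formula
$$\alpha_{x,\mathcal D}=\bigvee_{D\in\mathcal D}x^D|_D$$
has $\mathcal D(x,\alpha_{x,\mathcal D})=\mathcal D$, and is true at $w$ iff $x\Delta w$ includes a member of $\mathcal D$.

(1) Take the tree of Theorem 1 for some region $X$. By Corollary 1 it has no switches, and all its branches give the same enumeration. Suppose that $Z\in\mathcal D$ is disjoint from an initial segment $C$. Take $x\in X$, the input $\alpha_{x,\mathcal D}$, and $w=x^Z$. Since depth does not decrease, every member of $S(\mathcal D)$ is disjoint from $C$.

(2) Suppose that the condition fails. Fix $x_0$, let $X$ be its region, and let $w=x_0^{\mathcal P}$. At each world of $X$, all but finitely many atoms are wrong. It suffices to find a finite set $C$ such that every world of $X$ reaches a world with a wrong atom in $C$. Alternating such walks with corrections of ever larger finite sets then gives a very bad walk, and Lemma 1 applies.

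Draw an arc from $p$ to $q$ if $q$ yields to $p$. By (S2), errors can be copied along arcs. If some atom has infinitely many ancestors, then one of these is always wrong, and we let $C$ consist of that atom.

Otherwise, since any two atoms are joined by an arc, the strongly connected components are finite and form a sequence $B_1,B_2,\dots$, with all arcs between components pointing forward. Put $C_t=B_1\cup\dots\cup B_t$. As the condition fails, there is $t_0$ such that no $C_t$ with $t\ge t_0$ is shielded.

Suppose that the first component containing a wrong atom is $B_{t+1}$, where $t\ge t_0$. Choose $\mathcal D$ with a member $Z$ disjoint from $C_t$ and a selected member $D$ that meets $C_t$. Copy the error to all atoms of $Z$, reaching a world $x$ at which $C_t$ is still right. Then $\alpha_{x,\mathcal D}$ witnesses $x\Rightarrow_w x^D$, and $x^D$ has a wrong atom in $C_t$. Repeating this shows that $C=C_{t_0}$ is as required. ∎

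Prioritised choice revision is therefore reliable. Skeptical revision shields no nonempty finite set $C$, as the family $\{\{p\},\{q\}\}$ with $p\in C$ and $q\notin C$ shows. So it fails even when every true sentence is supplied infinitely often.

The same failure occurs for every $S$ that selects only members of least cardinality, however it breaks ties. To see this, consider $\{\{p\},\{q,r\}\}$ with $p\in C$ and $q,r\notin C$.

### 4.3 Uniqueness of Prioritised Choice

Theorem 1(1) constrains an operator only at complete belief sets, and leaves some freedom even there. Three structural properties remove this freedom. A belief set is *over* $Q$ if it is the closure of formulas whose atoms lie in $Q$.

- **(Distance)** There is a map $d$ from pairs of worlds to a linearly ordered set such that the models of $K\dotplus\alpha$ are the second components of the $d$-least pairs in $\mathit{Mod}(K)\times\mathit{Mod}(\alpha)$.
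- **(Splitting)** If $K_1,\alpha_1$ are over $Q$ and $K_2,\alpha_2$ are over $\mathcal P\setminus Q$, then $K_1\dotplus\alpha_1$ is over $Q$, and
$$Cn(K_1\cup K_2)\dotplus(\alpha_1\wedge\alpha_2)=Cn\big((K_1\dotplus\alpha_1)\cup(K_2\dotplus\alpha_2)\big).$$
- **(Return)** $(Cn(\alpha)\dotplus\beta)\dotplus\alpha=Cn(\beta)\dotplus\alpha$.

(Distance) follows Lehmann, Magidor and Schlechta (2001), and assumes neither symmetry nor the triangle inequality. (Splitting) is in the style of Parikh (1999) and Kern-Isberner and Brewka (2017). (Return) is the law of iteration that Delgrande and Schaub state for skeptical revision. Dalal's operator has all three properties, so by themselves they impose no priorities.

**Theorem 3.** *An operator is reliable and satisfies* (A1), (A2), (Distance), (Splitting) *and* (Return) *iff it is prioritised choice revision for some enumeration of $\mathcal P$.*

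*Proof.* Prioritised choice revision is admissible, and it is reliable by Theorem 2. It satisfies (Distance) with
$$d(x,y)=\sum_{p_n\in x\Delta y}3^{-n}.$$
It satisfies (Splitting) because the least difference for a problem that splits is the union of the least differences for its two parts. For (Return), let $D$ be the least difference between models of $\alpha$ and of $\beta$. Then $D$ is also the least difference between models of $Cn(\alpha)\dotplus\beta$ and of $\alpha$. So both sides have the models $\{x\models\alpha\mid x^D\models\beta\}$.

Conversely, let $\dotplus$ have the listed properties. If $(x,y)$ is a least pair for $K$ and $\alpha$, then $y$ is a model of $x\dotplus\alpha$. So $\dotplus$ is pointwise. (Splitting) with $\alpha_2=\top$ gives (A3) for complete belief sets, and hence for all. (Distance) gives $(K\dotplus7)$. Thus $\dotplus$ is admissible, and Theorem 1 applies to every region.

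*Step 1: for finite $D$, the value $d(x,x^D)$ depends only on $x|_D$.*

By (Splitting) and (A1), revising $Cn(x|_D)$ by $x^D|_D$ gives $Cn(x^D|_D)$. So if $z$ agrees with $x$ on $D$, then $z^D$ is the second component of a least pair. By (A3), the first component is $z$. All these pairs therefore have the same value, which we denote by $\delta(x|_D)$.

*Step 2: all worlds have the same enumeration, in the trees of all regions.*

Suppose that some tree has a switch $\{p,q\}$, with $p$ leading at equal values. Apply Corollary 1 at worlds of the region that satisfy this node and give $(p,q)$ the values $00$, $10$, $11$ and $01$. We obtain
$$\delta(\neg p)<\delta(\neg q)<\delta(p)<\delta(q)<\delta(\neg p),$$
which is absurd. So there are no switches.

If $B(\tau)=\{p\}$, then Corollary 1, applied at a world satisfying $\tau$, $p$ and $q$, gives $\delta(q)<\delta(p)$ for every other atom $q$ outside $\tau$. Hence every branch lists the atoms in order of decreasing $\delta$. Let $\prec$ be the order that this enumeration induces on sets of atoms.

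*Step 3: if $D\prec D'$ are finite, then $\delta(x|_D)<\delta(x|_{D'})$.*

Put $Q=D\Delta D'$, and let
$$\alpha_1=x^D|_Q\vee x^{D'}|_Q,\qquad\alpha_2=x^D|_{D\cap D'}.$$
The model $x^{D\setminus D'}$ of $\alpha_1$ agrees with $x$ up to and including the first atom of $Q$. By respect for the tree and (A3), it is the only model of $x\dotplus\alpha_1$. By (Splitting), $x^D$ is the only model of $x\dotplus(\alpha_1\wedge\alpha_2)$. Since $x^{D'}$ also satisfies this input, the inequality follows.

*Step 4: if $q$ precedes $p$, and $D$ is finite with $p\in D$ and $q\notin D$, then $\delta(x|_D)$ does not depend on the value of $p$ at $x$.*

Let $\epsilon$ be $p\equiv q$. By (A3) and Step 3, revising a model of $\epsilon$ by $\neg\epsilon$ reverses just $p$. So does revising a model of $\neg\epsilon$ by $\epsilon$.

Suppose that $\delta(p)<\delta(\neg p)$. Then $Cn(\epsilon)\dotplus\neg\epsilon=Cn(\neg p\wedge q)$, and revising this by $\epsilon$ gives $Cn(p\wedge q)$. But $Cn(\neg\epsilon)\dotplus\epsilon=Cn(\neg p\wedge\neg q)$, contrary to (Return). The opposite inequality is excluded symmetrically. Hence $\delta(p)=\delta(\neg p)$, and $Cn(\epsilon)\dotplus\neg\epsilon=Cn(\neg\epsilon)$.

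Let $\rho=x|_{D\setminus\{p\}}$, and let $\bar\rho$ be the conjunction of the opposite literals. By (Splitting),
$$Cn(\rho\wedge\epsilon)\dotplus(\bar\rho\wedge\neg\epsilon)=Cn(\bar\rho\wedge\neg\epsilon).$$
By (A3) and Step 3, every least pair for this revision has the form $(z,z^D)$. Both values of $p$ occur among the models of the result. So $\delta(\rho\wedge p)=\delta(\rho\wedge\neg p)$.

*Step 5: the operator is prioritised choice revision.*

Given $K$ and $\alpha$, let $D$ be the $\prec$-least member of $\mathcal D(K,\alpha)$. Since $\prec$ extends proper inclusion, $D$ is the least of all differences between a model of $K$ and a model of $\alpha$.

Let $q$ be the first atom outside $D$. Every such difference contains all the atoms before $q$, for otherwise it would precede $D$. Comparing with one fixed model of $\alpha$, we see that all models of $K$ agree on those atoms. By Step 4, $\delta(x|_D)$ therefore has the same value for all $x\models K$.

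Pairs with difference $D$ attain this value. Pairs with any other finite difference exceed it, by Step 3. Pairs with an infinite difference are never least, by (A3). So the least pairs are exactly those with difference $D$, and $K\dotplus\alpha$ is the extension given by $D$. ∎

## 5 Implementability Considerations

We next show that the failures above do not depend on infinite belief sets. We then determine the rate of convergence, and note the cost of the operator singled out by Theorem 3.

**Finite knowledge bases:** A single false belief is enough to start a divergent run.

**Theorem 4.** *Theorems 2 and 3 remain true if convergence is required only from knowledge bases consisting of one literal.*

*Proof.* The necessity arguments use convergence only to exclude bad or very bad walks. So it suffices to reproduce the run of Lemma 1 starting from one literal.

The operators concerned have the following property, by Definition 2 or by (Splitting). If $V\supseteq\mathit{Vocab}(\alpha)$ is finite, the models of $Cn(x|_V)\dotplus\alpha$ are the worlds that agree on $V$ with some model of $x\dotplus\alpha$.

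Represent the current world $x$ of the walk by $Cn(x|_V)$, where $V$ is finite and contains a wrong atom. Initially $V$ is a singleton. We can enlarge $V$ to any finite $V'\supseteq V$ by the input $x|_V\supset x|_{V'}$, which is true at $w$ because its antecedent is false.

For a step $x\Rightarrow_w y$ witnessed by $\alpha$, enlarge $V$ until it includes $\mathit{Vocab}(\alpha)$ and distinguishes $w$ from every model of $x\dotplus\alpha$. Supply $\alpha$ and then $y|_V\vee w|_V$. The result is $Cn(y|_V)$. Before supplying one of the formulas $\beta_i$ of Lemma 1, enlarge $V$ to include its atoms. ∎

**Rate of convergence:** Given a priority tree and a world $w$, an *$n$-round* is a finite sequence of formulas true at $w$ that includes the true literals of the first $n$ atoms in the enumeration of $w$.

**Theorem 5.** *Let $\dotplus$ be pointwise and admissible, and let it respect a priority tree on a region $X$. Let $x\in X$ and $n\ge1$. Any $n$ consecutive $n$-rounds lead from $x$ to depth at least $n$. If $\mathrm{depth}_w(x)=0$, then some $n-1$ consecutive $n$-rounds lead only to depth $n-1$.*

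*Proof.* The first claim follows from the proof of Theorem 1(2).

For the second, suppose that the current world has depth $e-1$, where $e<n$. Let $k$ and $k'$ be the atoms in positions $e$ and $e+1$. Supply the true literals of the first $n$ atoms, except that of $k$. On the branch of the resulting world, $k'$ either lies in a later block than $k$, or shares a switch with $k$ and leads at that world. By Corollary 1, their conflict clause, which is true at $w$, reverses just $k'$. Supply this clause, and then the true literal of $k$. This completes an $n$-round and leaves a world of depth $e$. ∎

**Size and complexity:** For prioritised choice revision, the set $D$ is found by adopting the equivalences $p\equiv p'$ greedily, in order of priority. This takes one satisfiability test for each atom of $\alpha$. As Delgrande and Schaub observe, the result is represented by negating the atoms of $D$ in $K$ and conjoining $\alpha$. Counting occurrences of atoms, $t$ revisions thus give a formula of size at most $|K|+|\alpha_1|+\dots+|\alpha_t|$.

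Hence the conditions of Theorem 3, none of which mentions computation, imply a linear bound on size. In contrast, the results of Dalal's and Satoh's operators do not always have equivalent formulas of polynomial size, unless the polynomial hierarchy collapses (Cadoli et al. 1999).

## 6 The General Approach

The argument of Section 4.1 concerns only steps between worlds, and so applies beyond the setting considered so far.

**Update:** Call $\diamond$ an *admissible update* if it satisfies (A1), (A3), (A4) and two further conditions, which come from postulates (U2) and (U8) of Katsuno and Mendelzon (1992):

- $K\diamond\alpha=K$ whenever $\alpha\in K$;
- if $K$ has finitely many models, then $\mathit{Mod}(K\diamond\alpha)=\bigcup_{x\models K}\mathit{Mod}(x\diamond\alpha)$.

**Theorem 6.** *An admissible update converges from every world of a region iff there is a priority tree that it respects at every world of that region.*

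*Proof.* Every belief set in a run from a world has finitely many models. In Lemma 1, omit the input that isolates $y$. The current world of the walk then remains among the models of the current belief set, which suffices to prevent convergence. The rest of the proof of Theorem 1(1) uses (A2) only for complete belief sets, where it holds by the first condition. The proof of Theorem 1(2) applies by the second condition. ∎

The updates of Winslett (1988) and Forbus (1989) retain both resolutions of a conflict clause, so by Corollary 1 they are unreliable.

**Finite alphabets:** Lemmas 1–3 do not use the infinity of $\mathcal P$. Taking $V=\mathcal P$ in Lemmas 2(a) and 3 gives the following necessary conditions.

**Theorem 7.** *Let $\mathcal P$ be finite, and let $\dotplus$ be admissible and reliable. If $|\mathcal P|\ge3$, then at each world some atom yields to no other. If $|\mathcal P|\ge4$, there is a set $B$ of one or two atoms such that, at every world, no atom of $B$ yields to an atom outside $B$.*

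We do not claim a full classification for finite alphabets. The last stage of our proof needs an atom that the input does not mention.

**Weaker data:** One might hope for convergence whenever the recurring inputs jointly determine the world, even if some atom is never observed directly. This cannot be had.

**Theorem 8.** *Let $\mathcal P$ be countably infinite and let $\dotplus$ be admissible. Then some run fails to converge on a stream for a world $w$ whose infinitely recurring inputs have $w$ as their only common model.*

*Proof.* Fair streams are of this kind, so we may assume that $\dotplus$ is reliable. Take a region $X$ and its tree. Let $p$ lie in the root block and $q$ outside it. Choose $x\in X$, put $w=x^p$, and let $\ell$ be the literal on $p$ that is true at $w$.

Starting from $x$, supply infinitely often each of $\ell\vee q$ and $\ell\vee\neg q$, and each true literal on an atom other than $p$. These formulas determine $w$. By Corollary 1, whenever one of the two clauses is violated, only $q$ is reversed. By (A3), the literals do not affect $p$. So $p$ remains wrong forever. ∎

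## 7 Conclusion

We have determined how an admissible, memoryless operator over a countably infinite alphabet must treat complete belief sets if it is to converge to the truth. It must obey a hierarchy of atoms. The hierarchy may branch on the values of more important atoms, and its only other irregularity is the two-atom switch. Under the distance, splitting and return postulates, only prioritised choice revision remains.

This supports the suggestion of Delgrande and Schaub in a stronger form than they proposed, with one qualification. Choice revision can converge where skeptical revision does not, but the choices must follow a priority on atoms. Our results leave open how much freedom is regained when the agent is allowed a bounded memory in addition to its beliefs.
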